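# The Illumination Conjecture for Base Polytopes and for Polytopes with Unimodular Edge Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hadwiger–Boltyanski conjecture asserts that a $d$-dimensional convex body can be illuminated by $2^d$ directions, and by fewer unless it is a parallelepiped. We prove both assertions for base polytopes of submodular functions (generalized permutohedra) and, more generally, for all polytopes whose edges are parallel to the columns of a totally unimodular matrix. The proof rests on two structural results. First, the poset of an extreme point of a base polytope can be cut into ordered layers that are recoverable from a single vector of $d$ signs. Second, every polytope with unimodular edge directions is a Minkowski sum of affine copies of base polytopes. We also obtain the bound $2^d$, without the equality case, for bisubmodular polytopes whose extreme points have balanced Hasse diagrams. These include all smooth bisubmodular polytopes.

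**Keywords:** illumination conjecture, base polytopes, bisubmodular polyhedra, signed posets, unimodular systems, Minkowski sums.

## 1. Introduction

H. Hadwiger [11] asked whether every $d$-dimensional convex body can be covered by $2^d$ smaller homothetic copies of itself, with parallelepipeds the only bodies that need so many. V. Boltyanski [4] showed that the number of copies needed equals the number of directions needed to illuminate the boundary. See [3] for a survey. Y. Gorodzha [10] recently proved the fractional version of the conjecture, which gives the optimal exponential rate but not the bound $2^d$.

The exact bound is known for special classes. H. Martini [14] proved it for zonotopes and belt polytopes, and Boltyanski extended this to belt bodies (see [5]). It is also known for bodies with the symmetries of the cube ([19], [20]), for bodies close to the cube [13], and for primitive polytopes [12].

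For a polytope, illumination is a question about tangent cones. K. Ando and S. Fujishige [1] showed that the tangent cone of a bisubmodular polyhedron at an extreme point is generated by the arcs of the Hasse diagram of a signed poset. A vector therefore illuminates the point exactly when it is the boundary of a strictly positive flow in this diagram. A $d$-dimensional base polytope may have $(d+1)!$ different diagrams, and the conjecture predicts that $2^d$ boundaries serve them all. To prove this one must understand how the posets of different extreme points constrain each other.

Our main result (Theorem 3.12) is the conjecture, with its equality case, for every polytope with unimodular edge directions. These are the polytopes underlying the classes of discrete convexity of V. I. Danilov and G. A. Koshevoy [6]. They include all polymatroids, bounded generalized polymatroids [7] and generalized permutohedra [17]. To our knowledge the case of generalized permutohedra was open. It does not follow from Martini's theorem. A base polytope is a Minkowski summand of a zonotope, but so is every polytope, and illuminating sets pass only from a full-dimensional summand to the sum.

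The passage from base polytopes to unimodular edge directions uses a decomposition of independent interest (Theorem 3.11): every polytope with unimodular edge directions is a Minkowski sum of affine copies of base polytopes. The closest results we know concern summands of graphical zonotopes. A. Padrol, V. Pilaud and G. Poullot [16] described their linear span in terms of cliques, and Poullot [18] showed that for graphs without $K_4$ they are sums of segments and triangles.

Section 2 fixes the notation. Section 3.1 cuts a balanced Hasse diagram into layers, and Section 3.2 recovers the layers from their signs, which gives the bound $2^d$. Section 3.3 settles the equality case for base polytopes. Sections 3.4 and 3.5 prove the decomposition, and Section 3.6 proves the main theorem.

We do not prove the conjecture for all bisubmodular polytopes. For these we show that the extreme points with balanced Hasse diagrams can be illuminated by $2^d$ directions (Corollary 3.5).

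## 2. Definitions and Preliminaries

### 2.1. Illumination

For a polytope $P$ and $x\in P$, the *tangent cone* $\mathrm{TC}(P,x)$ is the cone generated by $P-x$. A vector *illuminates* $x$ if it lies in the relative interior of this cone. A vector that illuminates an extreme point of a face also illuminates the relative interior of that face.

The *illumination number* $I(P)$ is the least size of a set of vectors illuminating all extreme points, and hence all points, of $P$. A single point has $I=1$ and counts as a parallelepiped. A $d$-dimensional parallelepiped has $I=2^d$, since the relative interiors of its vertex cones are disjoint.

The *direction space* of a polytope is the linear space parallel to its affine hull. The next lemma is a form of the projection argument used for zonotopes and belt bodies (cf. [5]).

**Lemma 2.1:** *Let $P=Q+R$ be a Minkowski sum of polytopes, and let $\pi$ be the projection along the direction space $L$ of $Q$. Then $I(P)\le I(Q)\,I(\pi P)$.*

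(Proof) Take minimum illuminating sets for $Q$ and $\pi P$. Lift each vector $c$ of the second set to a vector $\hat c$ in the direction space of $P$.

Let $x$ be an extreme point of $P$, and let $q$ be its summand in $Q$. Then $\mathrm{TC}(Q,q)\subseteq \mathrm{TC}(P,x)$. Choose $b$ illuminating $q$ and $c$ illuminating $\pi x$. Since $\pi\mathrm{TC}(P,x)=\mathrm{TC}(\pi P,\pi x)$, some $z$ in the relative interior of $\mathrm{TC}(P,x)$ has $\pi z=c$. Now $\hat c-z\in L$, so $Mb+\hat c-z\in\mathrm{TC}(Q,q)$ for large $M$. Hence $Mb+\hat c$ illuminates $x$. One value of $M$ serves all extreme points. □

### 2.2. Bisubmodular polytopes and Hasse diagrams

Let $V$ be a set of $n\ge1$ elements, and let $\chi_v$ $(v\in V)$ be the unit vectors of $\mathbf R^V$. Write $z(X)=\sum_{v\in X}z(v)$. A *signed set* is a pair $Z=(X,Y)$ of disjoint subsets of $V$. Its vector $\chi_Z$ is $1$ on $X$, $-1$ on $Y$ and $0$ elsewhere. We write $(X,Y)\sqsubseteq(X',Y')$ if $X\subseteq X'$ and $Y\subseteq Y'$.

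We use three classes of polytopes through their known characterizations by edge directions (see [2], [8]).

- A *base polytope* has all edges parallel to vectors $\chi_v-\chi_u$.
- A (bounded) *generalized polymatroid* has all edges parallel to vectors $\chi_v-\chi_u$ or $\chi_v$.
- A *bisubmodular polytope* has all edges parallel to vectors $\chi_v\pm\chi_u$ or $\chi_v$.

Every base polytope of positive dimension is affinely isomorphic to a full-dimensional generalized polymatroid. To see this, form the graph on $V$ given by its edge directions and delete one coordinate from each connected component.

Let $x$ be an extreme point of a bisubmodular polytope $P$. Denote by $E(x)$ the set of $\{0,\pm1\}$-vectors pointing from $x$ along the edges of $P$. By [1, Theorem 3.5] these are, up to positive factors, the boundaries of the arcs of the Hasse diagram of the signed poset of $x$.

A *reflection* changes the signs of some coordinates. We call $x$, and its Hasse diagram, *balanced* if after some reflection every member of $E(x)$ has the form $\chi_v-\chi_u$ or $\pm\chi_v$. The reflection may depend on $x$. All extreme points of a generalized polymatroid are balanced, and for them we always use the trivial reflection.

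We call $P$ *smooth* if each $E(x)$ is a basis of $\mathbf Z^V$. In this case too all extreme points are balanced. Indeed, $E(x)$ is independent modulo 2, so its two-element supports form a forest, and the reflection can be chosen along this forest.

Now suppose that $P$ is full-dimensional and $x$ is balanced, and apply the reflection. Add a *root* $r$, and put
$$\hat V=V\cup\{r\},\qquad \chi_r=0,\qquad z(r)=-z(V)\quad(z\in\mathbf R^V). \tag{2.1}$$
Let $D(x)$ be the directed graph on $\hat V$ with an arc $u\to v$ for each $\chi_v-\chi_u\in E(x)$. A set $S\subseteq\hat V$ is an *ideal* if no arc enters it. Paths in $D(x)$ are directed, while connectedness refers to the underlying undirected graph.

**Lemma 2.2:** *In this situation the following hold.*

(i) *$D(x)$ is acyclic and connected, and no arc $u\to v$ is accompanied by a longer path from $u$ to $v$.*

(ii) *$x$ maximizes $z(S)$ over $z\in P$ if and only if $S$ is an ideal.*

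(iii) *$b$ illuminates $x$ if and only if $b(S)<0$ for every ideal $S\neq\emptyset,\hat V$.*

(Proof) The cone $\mathrm{TC}(P,x)$ is pointed and full-dimensional, and $E(x)$ lists its extreme rays. This gives (i) and (ii). By Gale's theorem [9], $b$ is the boundary of a nonnegative flow if and only if $b(S)\le0$ for all ideals $S$. For $S\ne\emptyset,\hat V$ the functional $b\mapsto b(S)$ is nonzero, so the interior is given by the strict inequalities. □

### 2.3. Unimodular systems

A finite set $\mathcal U=-\mathcal U$ of nonzero vectors is a *unimodular system* if the following holds.

(U) Whenever a member of $\mathcal U$ is a linear combination of linearly independent members, all the coefficients belong to $\{0,\pm1\}$.

The nonzero columns of a totally unimodular matrix and their negatives form such a system, and up to linear isomorphism all systems arise in this way. A polytope has *unimodular edge directions* if its edges are parallel to members of one unimodular system.

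This property is preserved by projection along a subspace $L$ spanned by members of the system. Indeed, (U) for the nonzero images follows by adjoining a basis of $L$ chosen from $\mathcal U$, and each edge of the projected polytope is parallel to the image of an edge.

## 3. Illumination and Decomposition

### 3.1. Layers of an extreme point

Let $P\subseteq\mathbf R^V$ be a full-dimensional bisubmodular polytope. Fix a linear order $\prec$ on the signed sets that extends $\sqsubseteq$. The same order is used for all extreme points.

Let $x$ be a balanced extreme point. A set $W\subseteq\hat V$ containing $r$ is *convex* if no path of $D(x)$ leaves $W$ and returns to it. For convex $W$ define
$$\begin{aligned}\mathrm{Out}(W)&=\{v\notin W\mid \text{there is a path from }W\text{ to }v\},\\ \mathrm{In}(W)&=\{v\notin W\mid \text{there is a path from }v\text{ to }W\}.\end{aligned}\tag{3.1}$$
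These sets are disjoint, and they are not both empty unless $W=\hat V$.

The connected components of the subgraph induced by $\mathrm{Out}(W)$ are the *positive pieces* for $W$. Those for $\mathrm{In}(W)$ are the *negative pieces*. We regard a positive piece $Z$ as the signed set $(Z,\emptyset)$ and a negative one as $(\emptyset,Z)$, and then undo the reflection. Thus pieces are compared by $\prec$ in the original coordinates.

**Lemma 3.1:** *Let $Z$ be a piece for a convex set $W$. Then some arc joins $Z$ and $W$, and $W\cup Z$ is convex. Every other piece for $W$ is contained in a piece of the same sign for $W\cup Z$.*

(Proof) By symmetry let $Z$ be positive. On a path from $W$ to $Z$, the part after the last node of $W$ lies in $\mathrm{Out}(W)$ and hence in $Z$. This gives the arc.

Suppose that a path leaves $W\cup Z$ and returns, with all its inner nodes outside $W\cup Z$. These nodes lie in $\mathrm{Out}(W)$. The path cannot end in $W$, since $W$ is convex. If it ends in $Z$, its inner nodes belong to the component $Z$, a contradiction.

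Any other piece for $W$ is connected and disjoint from $Z$. It lies in $\mathrm{Out}(W\cup Z)$ if it is positive and in $\mathrm{In}(W\cup Z)$ if it is negative. □

The following procedure is therefore well defined.

**Layering**

**Step 1:** Put $W_0\leftarrow\{r\}$ and $i\leftarrow0$.

**Step 2:** While $W_i\ne\hat V$, increase $i$ by one, let $Z_i$ be the $\prec$-least piece for $W_{i-1}$, and put $W_i\leftarrow W_{i-1}\cup Z_i$.

(End)

We call the resulting signed sets $Z_1,\dots,Z_k$ the *layers* of $x$. Repeated use of Lemma 3.1 shows that
$$\text{every piece }K\text{ for }W_{i-1}\text{ satisfies }K\sqsubseteq Z_j\text{ for some }j\ge i. \tag{3.2}$$
Define the *code* and the *light* of $x$ by
$$\sigma_x=\sum_{i=1}^k\chi_{Z_i}\in\{\pm1\}^V,\qquad b_x=\sum_{i=1}^k n^{-i}\chi_{Z_i}. \tag{3.3}$$

**Lemma 3.2:** (i) *The vector $b_x$ illuminates $x$.*

(ii) *If an arc $u\to v$ of $D(x)$ does not lie inside a layer, then $u$ is the root or lies in a negative layer, and $v$ is the root or lies in a positive layer.*

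(Proof) We work in the reflected coordinates.

(i) Let $S\ne\emptyset,\hat V$ be an ideal. Let $X$ be the one of $S$ and $\hat V-S$ that avoids $r$, and let $Z_i$ be the first layer meeting $X$. Then $W_{i-1}\cap X=\emptyset$.

If $X=S$, no path enters $X$, so $Z_i$ is negative. Hence
$$b_x(S)\le-n^{-i}+(n-1)n^{-i-1}<0.$$
If $X=\hat V-S$, no path leaves $X$, so $Z_i$ is positive. The same estimate gives $b_x(S)=-b_x(X)<0$. Now apply Lemma 2.2(iii).

(ii) Put $Z_0=\{r\}$, and let $u\in Z_i$ and $v\in Z_j$. Suppose that $i<j$. Then $v\in\mathrm{Out}(W_{j-1})$, so $Z_j$ is positive. If $Z_i$ were a positive layer, $v$ would lie in $\mathrm{Out}(W_{i-1})$ and be adjacent to the component $Z_i$, which would put $v$ in $Z_i$. The case $i>j$ is symmetric. □

### 3.2. Recovering the layers from the code

A code records only the signs of the elements. The next theorem shows that, within one polytope, it also determines the layers and their order.

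**Theorem 3.3:** *Balanced extreme points of a full-dimensional bisubmodular polytope that have the same code have the same sequence of layers, and hence the same light.*

(Proof) Let $x$ have code $\sigma$ and layers $Z_1,\dots,Z_k$. We reconstruct this sequence from $P$, $\prec$ and $\sigma$. Define
$$\varphi(z)=\bigl(\langle\chi_{Z_1},z\rangle,\dots,\langle\chi_{Z_k},z\rangle\bigr), \tag{3.4}$$
and let $\epsilon_1,\dots,\epsilon_k$ be the unit vectors of $\mathbf R^k$. By Lemma 3.2(ii), each $a\in E(x)$ satisfies
$$\varphi(a)=\begin{cases}0&\text{if its arc lies inside a layer,}\\ \epsilon_i&\text{if its arc joins }Z_i\text{ and }r,\\ \epsilon_i+\epsilon_j&\text{if its arc joins distinct layers }Z_i\text{ and }Z_j.\end{cases}\tag{3.5}$$

*The set of layers.* By (3.5), $\langle\sigma,a\rangle\ge0$ for all $a\in E(x)$. So $x$ lies on the face $F$ of $P$ that minimizes $\langle\sigma,\cdot\rangle$, and the edges of $F$ at $x$ correspond to the arcs inside layers. Since each layer is connected, the direction space of $F$ is $\ker\varphi$. Its orthogonal complement is spanned by the vectors $\chi_{Z_i}$, which have disjoint supports. The layers are therefore the minimal supports of nonzero vectors in this complement, signed according to $\sigma$. This description involves only $P$ and $\sigma$.

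*The order of the layers.* We now know $\varphi$, with its coordinates indexed by the unordered layers. We also know the cone
$$C=\varphi(\mathrm{TC}(P,x)),$$
since it is the tangent cone of $\varphi(P)$ at the single point $\varphi(F)$.

Suppose that $Z_1,\dots,Z_{i-1}$ have been identified. Call a remaining layer $Z_j$ *attached* if, after the coordinates of $Z_1,\dots,Z_{i-1}$ are deleted, the image of $C$ contains $\epsilon_j$. The generators (3.5) are nonnegative, so this happens exactly when one of them has image $\epsilon_j$. Equivalently, an arc of $D(x)$ joins $Z_j$ and $W_{i-1}$.

The layer $Z_i$ is attached by Lemma 3.1. Any attached layer $Z_j$ meets a piece $K$ for $W_{i-1}$, and then $K\sqsubseteq Z_j$ by (3.2). The choice of $Z_i$ gives $Z_i\preceq K\preceq Z_j$. Hence $Z_i$ is the $\prec$-least attached layer, which identifies it. □

There are at most $2^n$ codes. Lemma 3.2(i) and Theorem 3.3 thus give the following.

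**Theorem 3.4:** *The balanced extreme points of a full-dimensional bisubmodular polytope in $\mathbf R^V$ can be illuminated by $2^n$ vectors. In particular, every $d$-dimensional base polytope $P$ has $I(P)\le2^d$.* □

**Corollary 3.5:** *The balanced extreme points of any $d$-dimensional bisubmodular polytope $P$ can be illuminated by $2^d$ vectors. Hence $I(P)\le2^d$ if all extreme points are balanced, and in particular if $P$ is smooth.*

(Proof) By [1, Theorems 3.17, 3.18 and 3.20], $P$ is a direct product of reflected base polytopes and at most one full-dimensional bisubmodular polytope. The components of a balanced extreme point are balanced. Apply Theorem 3.4 to each factor and take the product of the illuminating sets. □

The code and the light of $x$ are computed from its Hasse diagram. The algorithm of [1, Section 3.2] provides this diagram with $\mathrm O(n^2)$ evaluations of the bisubmodular function defining $P$.

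### 3.3. The equality case for base polytopes

In this subsection $P\subseteq\mathbf R^V$ is a full-dimensional generalized polymatroid. With the convention (2.1), the function
$$g(S)=\max\{z(S)\mid z\in P\}\qquad(S\subseteq\hat V) \tag{3.6}$$
is submodular (see [8]).

For an extreme point $x$, let $\mathrm{Anc}_x(v)$ be the set of nodes other than $v$ that have a path to $v$ in $D(x)$. Let $\mathrm{Des}_x(v)$ be the set of nodes other than $v$ reached by a path from $v$. Passing from $(P,x)$ to $(-P,-x)$ reverses all arcs.

Let $v\in\hat V$, let $K\subseteq\hat V-\{v\}$, and put $K'=\hat V-\{v\}-K$. We call $(v,K)$ a *split* of $P$ if
$$g(K)+g(K')=g(K\cup K'). \tag{3.7}$$

**Lemma 3.6:** *Let $(v,K)$ be a split of $P$, and let $y$ be any extreme point.*

(i) *If an arc $u\to w$ of $D(y)$ joins $K$ and $K'$, then $w\in\mathrm{Des}_y(v)$.*

(ii) *If $(v,K)$ is also a split of $-P$, then no arc of $D(y)$ joins $K$ and $K'$.*

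(Proof) For $X\subseteq K$ and $X'\subseteq K'$, submodularity makes $g(X)+g(X')-g(X\cup X')$ nonnegative and nondecreasing in both arguments. By (3.7) it vanishes identically. Lemma 2.2(ii) then shows that if an ideal $S$ avoids $v$, both $S\cap K$ and $S\cap K'$ are ideals.

For (i), take $S=\{w\}\cup\mathrm{Anc}_y(w)$. The arc $u\to w$ enters $S\cap K$ or $S\cap K'$, so $v\in S$.

For (ii), such an arc would also have $u\in\mathrm{Anc}_y(v)$, by (i) applied to $-P$. There would be a path from $u$ through $v$ to $w$, contrary to Lemma 2.2(i). □

**Lemma 3.7:** *Suppose that $I(P)=2^n$. Then there are an extreme point $x$ with $\mathrm{Anc}_x(r)=V$ and, for each $v\in V$, a split $(v,C_v)$ of $P$ such that*
$$\mathrm{Anc}_x(v)\subseteq C_v\subseteq V. \tag{3.8}$$

(Proof) Choose $\prec$ so that the signed sets $(\emptyset,Y)$ precede all others. This is compatible with $\sqsubseteq$. Since $I(P)=2^n$, every sign vector occurs as a code.

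Let $y_v$ be an extreme point whose code is positive only at $v$. Its only positive layer is $\{v\}$. Let $A_v$ be the union of the layers before $\{v\}$, and let $C_v$ be the union of those after it. By Lemma 3.2(ii), no arc of $D(y_v)$ leaves $v$, none joins $A_v$ and $C_v$, and none goes from $r$ to $C_v$. No arc goes from $C_v$ to $r$ either, since otherwise a negative piece would have been available when $\{v\}$ was chosen. Thus $C_v$, $A_v\cup\{r\}$ and their union are ideals. By Lemma 2.2(ii), $(v,C_v)$ is a split.

Now discard the light with the all-negative code. The other $2^n-1$ lights miss some extreme point $x$, whose code must be all negative. Each layer of $x$ is then negative, so $\mathrm{Anc}_x(r)=V$.

Since $b_{y_v}$ does not illuminate $x$, some ideal $S\neq\emptyset,\hat V$ of $D(x)$ has $b_{y_v}(S)\ge0$. This ideal avoids $r$, because every node has a path to $r$. By (3.3) it contains $v$ and is disjoint from $A_v$. Hence $\mathrm{Anc}_x(v)\subseteq S-\{v\}\subseteq C_v$. □

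**Theorem 3.8:** *A $d$-dimensional base polytope with illumination number $2^d$ is a parallelepiped.*

(Proof) We may assume that $d\ge1$ and consider a full-dimensional generalized polymatroid $P$ with $I(P)=2^n$. Take $x$ and the sets $C_v$ from Lemma 3.7. The same lemma for $-P$ gives an extreme point $z$ of $P$ with $\mathrm{Des}_z(r)=V$, and splits $(v,C_v^*)$ of $-P$ with $\mathrm{Des}_z(v)\subseteq C_v^*\subseteq V$.

Let $u\in C_v$. A path from $r$ to $u$ in $D(z)$ either passes through $v$ or has an arc that enters $C_v$ from a node other than $v$. In the second case Lemma 3.6(i) applies to that arc. In both cases $u\in\mathrm{Des}_z(v)$. Symmetrically, $C_v^*\subseteq\mathrm{Anc}_x(v)$. We obtain
$$\mathrm{Anc}_x(v)\subseteq C_v\subseteq\mathrm{Des}_z(v)\subseteq C_v^*\subseteq\mathrm{Anc}_x(v), \tag{3.9}$$
so these four sets are equal. Put $C_r=C_r^*=V$, so that (3.9) holds for all $v\in\hat V$. The pair $(r,V)$ is trivially a split. By Lemma 2.2(i), $D(z)$ is the reverse of $D(x)$.

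Let $v\in\hat V$, and let $K$ be a connected component of the subgraph of $D(x)$ induced by $C_v$. The sets $K$, $C_v-K$ and $C_v$ are ideals of $D(x)$. With $R=\hat V-\{v\}-C_v$ this gives
$$g(\hat V-\{v\})=g(K)+g(C_v-K)+g(R)\ge g(K)+g(K')\ge g(\hat V-\{v\}). \tag{3.10}$$
So $(v,K)$ is a split of $P$. The same argument at $z$ shows that it is a split of $-P$. By Lemma 3.6(ii), for every extreme point $y$,
$$\text{an arc of }D(y)\text{ with exactly one end in }K\text{ has }v\text{ as its other end.} \tag{3.11}$$

If $D(x)$ had distinct arcs $u\to v$ and $u\to v'$, then (3.11) would give $v'\in C_v$ and $v\in C_{v'}$, contrary to acyclicity. Hence $D(x)$ is a tree directed toward $r$. Write $p(u)$ for the parent of $u\in V$. The set $K_u=\{u\}\cup\mathrm{Anc}_x(u)$ is a component of the subgraph induced by $C_{p(u)}$.

Consider an arc of any $D(y)$. We can name its ends $u$ and $w$ so that $u\ne r$ and $w\notin K_u$. Then (3.11) gives $w=p(u)$. Thus every edge of $P$ is parallel to one of the $n$ independent vectors $\chi_{p(u)}-\chi_u$. Every facet is parallel to $n-1$ of them, so $P$ is a parallelepiped. □

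### 3.4. Triangles and tetrahedra in a unimodular system

Let $\mathcal U$ be a unimodular system spanning $\mathbf R^m$. In Sections 3.4 and 3.5, *lines* and *planes* are linear subspaces spanned by members of $\mathcal U$.

If $a,b\in\mathcal U$ are independent, (U) allows only $\pm a$, $\pm b$, $\pm(a+b)$ and $\pm(a-b)$ as members in their plane. The last two cannot both occur, since $a+b=(a-b)+2b$. So a plane contains two or three lines. In the second case we call it *triangular*. Let $\mathcal T(e)$ be the set of triangular planes containing a line $e$.

A *$\mathcal U$-simplex* is a simplex in which the difference of any two vertices belongs to $\mathcal U$. Each triangular plane is parallel to a $\mathcal U$-triangle, unique up to translation and negation. Two triangular planes are *linked* if they are parallel to faces of one $\mathcal U$-tetrahedron. A *cluster* is a class of the equivalence relation generated by linking.

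**Lemma 3.9:** (i) *The images of the planes of $\mathcal T(e)$ in $\mathbf R^m/e$ are linearly independent.*

(ii) *Let $e$ and $e'$ be distinct lines of a triangular plane $T$. Suppose that $T'\in\mathcal T(e)-\{T\}$ and $T''\in\mathcal T(e')-\{T\}$ satisfy $T''\subseteq T+T'$. Then $T$ and $T'$ are linked.*

(Proof) Let $a\in\mathcal U$ span $e$.

(i) Each plane $T_i\in\mathcal T(e)$ contains members $b_i$ and $b_i+a$ outside $e$. Suppose that $b_1,\dots,b_k$ are minimally dependent modulo $e$. The planes are distinct, so $k\ge3$. By (U),
$$b_1=\gamma a\pm b_2\pm\cdots\pm b_k.$$
Replacing any $b_i$ by $b_i+a$ changes $\gamma$ by $\pm1$. These replacements can be made independently, and they produce $k+1\ge4$ values of $\gamma$. But (U) allows only three.

(ii) Choose $b\in\mathcal U\cap e'$ with $a+b\in\mathcal U$. Outside $T$, choose members $c,c+a$ of $T'$ and members $c',c'+b$ of $T''$. In the basis $a,b,c$, the coefficient of $c$ in $c'$ is $\pm1$. Replacing $c'$ by $-c'-b$ if necessary, we may assume that all four members lie in $c+T$.

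Let $p$ and $q=p+\alpha a+\beta b$ be distinct members in $c+T$. Applying (U) to the bases $p,a,b$ and $p,a,a+b$ gives $\alpha,\beta,\alpha-\beta\in\{0,\pm1\}$. Therefore $q-p\in\{\pm a,\pm b,\pm(a+b)\}\subseteq\mathcal U$.

One of $c'$ and $c'+b$, say $c''$, lies outside $c+e$. Then $0,c,c+a,c''$ are the vertices of a $\mathcal U$-tetrahedron with faces parallel to $T$ and $T'$. □

**Lemma 3.10:** *For each cluster $\mathcal K$ there is an affinely independent set $W$ such that every plane of $\mathcal K$ is parallel to a $\mathcal U$-triangle with vertices in $W$.*

(Proof) Start with the vertex set $W$ of a $\mathcal U$-triangle for one plane of $\mathcal K$. Suppose that a plane $T$ is represented by $p_1,p_2,p_3\in W$, and that $T'$ is linked to $T$. After a translation and possibly a negation, the linking tetrahedron has vertices $p_1,p_2,p_3,q$. Adding $q$ to $W$ represents $T'$. It suffices to show that at each such step either $q\in W$ or $q$ lies outside the affine hull of $W$.

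This is clear if $|W|=3$. Otherwise let $G$ be the graph on $W$ that joins two points when their difference is in $\mathcal U$. It has grown from a triangle by adding vertices with at least three neighbors, so it is 3-connected. Suppose that
$$q=\sum_{w\in W}\alpha(w)\,w,\qquad\alpha(W)=1.$$

Let $S$ and $W-S$ be nonempty and induce connected subgraphs. Take a spanning tree of $G$ with exactly one edge between them. Its edge vectors are independent members of $\mathcal U$. When $q-p_i$ is expressed in them, the coefficient of that edge is $\pm(\alpha(S)-1)$ if $p_i\in S$, and $\pm\alpha(S)$ otherwise. Hence (U) gives
$$\alpha(S)\in\{0,1\}\quad\text{if such a set }S\text{ contains exactly one of }p_1,p_2,p_3. \tag{3.12}$$
In particular $\alpha(p_i)\in\{0,1\}$.

Let $w$ be any other vertex. By Menger's theorem there are paths from $w$ to $p_1,p_2,p_3$ that share only $w$. Since $G-w$ is connected, they extend to a partition of $W-\{w\}$ into connected sets $S_1,S_2,S_3$, where $S_i$ contains $p_i$ and a neighbor of $w$. The $p_i$ are mutually adjacent, so (3.12) applies to each $S_i$ and to each $S_i\cup\{w\}$. Thus $\alpha(w)\in\{0,\pm1\}$. If $\alpha(w)=-1$, then $\alpha(S_i)=1$ for all three $i$, and $\alpha(W)=2$, a contradiction.

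So $\alpha$ is a $\{0,1\}$-vector with sum 1, and $q\in W$. □

### 3.5. Decomposition into base polytopes

We first recall the description of polytopes by edge lengths. For a subspace $S$ spanned by members of $\mathcal U$, a vector of $S^\perp$ is *generic* if it is orthogonal to no member outside $S$. The connected components of the set of generic vectors are called *chambers* when $S=\{0\}$, and *walls* of $e$ when $S$ is a line $e$.

Let $P$ have all its edges parallel to members of $\mathcal U$. The vectors of a chamber $C$ are all maximized over $P$ at one extreme point $x_C$. If chambers $C$ and $C'$ share a wall of $e$, then
$$x_{C'}-x_C=\ell_e\,a, \tag{3.13}$$
where $a\in\mathcal U\cap e$ is positive on $C'$. This defines a nonnegative function $\ell_e$ on the walls of $e$.

For each plane $T\supset e$, label the two sides of $T^\perp$ in $e^\perp$ by $+$ and $-$. A generic $w\in T^\perp$ borders one wall of $e$ on each side. Let $\Delta_T\ell_e(w)$ be the value on the $+$ side minus the value on the $-$ side. Summing (3.13) once around $T^\perp$ near $w$ gives
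$$\sum_{e\subset T}\Delta_T\ell_e(w)\,a_{T,e}=0, \tag{3.14}$$
where the generators $a_{T,e}\in\mathcal U\cap e$ do not depend on $w$.

Conversely, nonnegative functions on the walls that satisfy all the equations (3.14) arise through (3.13) from a polytope with edges parallel to members of $\mathcal U$. This polytope is unique up to translation, and addition of the functions corresponds to Minkowski addition. This is the standard correspondence between nonnegative 1-weights and weak Minkowski summands [15], applied to the zonotope generated by $\mathcal U$.

**Theorem 3.11:** *Every polytope $P$ whose edges are parallel to members of a unimodular system $\mathcal U$ is a Minkowski sum of polytopes that are affinely isomorphic to base polytopes and have their edges parallel to members of $\mathcal U$.*

(Proof) If a plane $T$ has only two lines, (3.14) gives $\Delta_T\ell_e=0$. Hence $\ell_e$ is constant on each of the convex regions into which the subspaces $T^\perp$ $(T\in\mathcal T(e))$ cut $e^\perp$. By Lemma 3.9(i), every choice of sides occurs. We may therefore regard $\ell_e$ as a function on the full cube $\{+,-\}^{\mathcal T(e)}$.

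If $T$ is triangular and $e,e'\subset T$, then (3.14) gives
$$\Delta_T\ell_e(w)=\pm\Delta_T\ell_{e'}(w), \tag{3.15}$$
with a sign independent of $w$.

We claim that if $T,T'\in\mathcal T(e)$ belong to different clusters, then $\Delta_T\ell_e$ does not depend on the coordinate $T'$.

Put $S=T+T'$, and fix a side for every other plane of $\mathcal T(e)$. By Lemma 3.9(i), some generic $w\in S^\perp$ lies on these sides. Take $w^+,w^-\in T^\perp$ close to $w$ and on opposite sides of $S^\perp$. They are generic in $T^\perp$. Among the planes of $\mathcal T(e)-\{T\}$, their sides differ only for $T'$.

Let $e'\ne e$ be a line of $T$. By Lemma 3.9(ii), no plane of $\mathcal T(e')-\{T\}$ lies in $S$. So $w^+$ and $w^-$ lie on the same side for each of these planes, and
$$\Delta_T\ell_{e'}(w^+)=\Delta_T\ell_{e'}(w^-).$$
Equation (3.15) now proves the claim.

A function on a cube whose mixed differences vanish between distinct groups of coordinates is a sum of functions of the separate groups. Thus
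$$\ell_e=c_e+\sum_{\mathcal K}\ell_e^{\mathcal K}, \tag{3.16}$$
where $\mathcal K$ runs over the clusters, $c_e$ is a constant, and $\ell_e^{\mathcal K}$ depends only on the coordinates in $\mathcal K\cap\mathcal T(e)$. Normalize each $\ell_e^{\mathcal K}$ to have minimum zero. These minima are attained simultaneously, so $c_e\ge0$.

We have $\Delta_T\ell_e^{\mathcal K}=\Delta_T\ell_e$ for $T\in\mathcal K$, and $\Delta_T\ell_e^{\mathcal K}=0$ for every other plane. Hence the family $(\ell_e^{\mathcal K})_e$ satisfies (3.14) and defines a polytope $Q_{\mathcal K}$. Each constant $c_e$ defines a segment or a point. By (3.16), $P$ is a translate of the sum of all these polytopes.

If $e$ lies in no plane of $\mathcal K$, then $\ell_e^{\mathcal K}=0$. So every edge of $Q_{\mathcal K}$ is parallel to a difference of two points of the set $W$ in Lemma 3.10. Since $W$ is affinely independent, the assignment $w-w'\mapsto\chi_w-\chi_{w'}$ extends to an injective linear map on the span of these differences. It carries a translate of $Q_{\mathcal K}$ to a base polytope in $\mathbf R^W$. Segments and points are also affinely isomorphic to base polytopes. □

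In particular, a Minkowski indecomposable polytope with unimodular edge directions is affinely isomorphic to a base polytope, whether or not the unimodular system is graphic.

### 3.6. The illumination theorem

**Theorem 3.12:** *Let $P$ be a $d$-dimensional polytope with unimodular edge directions. Then $I(P)\le2^d$, and equality holds if and only if $P$ is a parallelepiped.*

(Proof) We use induction on $d$. The statement holds for parallelepipeds, and so for $d\le1$. Suppose that $P$ is not a parallelepiped. We first find a summand $Q$ of $P$ that is affinely isomorphic to a base polytope and is not a parallelepiped.

If Theorem 3.11 provides no such summand, then $P$ is a sum of parallelepipeds, and hence of pairwise nonparallel segments. Their directions are dependent, since $P$ is not a parallelepiped. Let $Q$ be the sum of a minimal dependent subfamily, with $k+1\ge3$ segments. Suitable nonzero multiples of their directions sum to zero, so a linear isomorphism sends these multiples to
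$$\chi_1-\chi_0,\ \chi_2-\chi_1,\ \dots,\ \chi_0-\chi_k.$$
Thus $Q$ is affinely isomorphic to a base polytope. It has dimension $k$ and $k+1$ edge directions, so it is not a parallelepiped.

In either case let $k=\dim Q$, and let $\pi$ be the projection along the direction space of $Q$. Theorems 3.4 and 3.8 give $I(Q)\le2^k-1$. By Section 2.3, $\pi P$ has unimodular edge directions. Lemma 2.1 and the induction hypothesis give
$$I(P)\le(2^k-1)\,2^{d-k}<2^d. \tag{3.17}$$
This completes the proof. □

**Corollary 3.13:** *Let $K\subseteq\mathbf R^d$ be a convex body that has a $d$-dimensional Minkowski summand $P$ with unimodular edge directions. Then $K$ can be covered by $2^d$ smaller homothetic copies of itself, and by $2^d-1$ if $P$ is not a parallelepiped.*

(Proof) Write $K=P+R$. A vector that leads from $p\in P$ into the interior of $P$ also leads from $p+q$ into the interior of $K$, for every $q\in R$. So an illuminating set for $P$ illuminates $K$. Apply Theorem 3.12 and the equivalence of illumination and covering [4]. □

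The bound $2^d-1$ for non-parallelepipeds is attained in every dimension $d\ge2$, already by the polymatroid
$$\{x\in[0,1]^d\mid x_1+\cdots+x_d\le d-\tfrac12\}. \tag{3.18}$$
It contains $2^d-1$ vertices of the cube. Any two of them lie on opposite supporting hyperplanes, so no vector illuminates both. For $d\geq3$ this exceeds Martini's bound $3\cdot2^{d-2}$ for zonotopes other than parallelepipeds [14].

For general bisubmodular polytopes the obstacle lies in (3.1). At an unbalanced extreme point an element can become movable in both directions at the same step, so that it has no preferred sign. This already happens at the vertices of the cross-polytope. We leave open the conjecture for arbitrary bisubmodular polytopes, and also the equality case in Corollary 3.5 when the edge directions are not unimodular.
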